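# Differentially Private Graph Coloring with a Fixed Palette

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge-differential privacy forces a non-trivial vertex coloring to be defective: a vertex may share its color with some of its neighbors. Existing algorithms keep the defect small by letting the palette grow with the density of the input. This paper asks how much defect is unavoidable when the palette has a fixed size $C$ and the input is an $r$-colorable graph on $n$ vertices.

We determine the exponent for every $r$ and $C$. The optimal defect is $n^{1/\tau}$ up to a factor $O(\log n)$, where $\tau$ is an explicit integer that increases twice every $\max\{2r-2,3\}$ colors. For bipartite graphs our bounds match up to constants: with $2,3,4,5,6$ colors the optimal defect has order $n,\ n^{1/2},\ n^{1/3},\ n^{1/3},\ n^{1/4}$. The general upper bound uses a private version of the graph container method. The lower bound hides Mycielski and Kneser graphs inside an $r$-colorable graph, and it also holds under approximate differential privacy.

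## 1 Introduction

Graph coloring assigns conflicting items to a small number of slots, such as frequencies, rooms or teams. When the conflicts are confidential, the published assignment should not betray them. Edge-differential privacy (edge-DP) formalizes this by requiring that no single edge has much influence on the output distribution. It rules out non-trivial proper colorings, so one asks instead for small *defectiveness*, the largest number of neighbors with which a vertex shares its color.

Xie, Wu, Nguyen and Srinivasan [21] treat private coloring as a problem with two objectives, palette size and defectiveness. Their algorithms, like that of Christiansen et al. [6], use a palette that grows with the maximum degree. Their experiments give every algorithm the same palette and compare its defectiveness with a non-private baseline. This suggests the following question.

> Suppose the palette is fixed, and is large enough to color the graph properly. How much defectiveness does privacy force, and what does each spare color buy?

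The obstacle is one identified in [21]: a vertex can choose its color well and still be spoiled by the choices of its neighbors. Take a complete bipartite graph $K_{D,D}$ and add two hubs, one joined to each side. Then add $D$ leaves, each attached to a random hub. The graph is bipartite, and any 2-coloring of small defectiveness gives the hubs different colors. A leaf's color cannot reveal which hub it is attached to, so a constant fraction of the leaves collide with their hub. Two colors therefore force linear defectiveness, although a third color would repair this example.

**Our Contributions.** For $r\ge 2$ and $C\ge1$, put $q=\max\{2r-2,3\}$ and write $C=jq+b$ with $j\ge0$ and $1\le b\le q$. Define

$$
\tau=\tau(r,C)=\begin{cases}2j+1&\text{if } b\le r,\\ 2j+2&\text{if } b>r.\end{cases}\tag{1}
$$

For fixed $r$, $C$ and $\epsilon$, we show that the optimal expected defectiveness on $r$-colorable graphs is $n^{1/\tau}$ up to a logarithmic factor (see Table 1).

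- An $\epsilon$-DP algorithm attains defectiveness $O(n^{1/\tau}\log n)$ on every $r$-colorable graph (Theorems 3.1 and 3.4).
- On bipartite graphs, a second algorithm removes the logarithm. It runs in linear time if privacy is required only among bipartite inputs (Theorems 3.5 and 3.6).
- Every $\epsilon$-DP algorithm has expected defectiveness $\Omega(n^{1/\tau})$ on some $r$-colorable graph. This remains true for $(\epsilon,\delta)$-DP with a small constant $\delta$ (Theorem 4.5).

**Table 1: The exponent $1/\tau$**

| $C$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $r=2$ | 1 | 1/2 | 1/3 | 1/3 | 1/4 | 1/5 | 1/5 | 1/6 | 1/7 | 1/7 | 1/8 |
| $r=3$ | 1 | 1 | 1/2 | 1/3 | 1/3 | 1/3 | 1/4 | 1/5 | 1/5 | 1/5 | 1/6 |
| $r=4$ | 1 | 1 | 1 | 1/2 | 1/2 | 1/3 | 1/3 | 1/3 | 1/3 | 1/4 | 1/4 |

Both algorithms work in rounds. A round colors the remaining vertices with fresh colors, and a noisy test passes the highly defective vertices on to the next round. If the target defectiveness is about $D$, the ordinary exponential mechanism uses $r$ colors to shrink the remaining set by a factor of about $D$. Our main step shrinks it by about $D^2$ using only $q<2r$ colors. The lower bound shows that $q$ is exactly the price of this factor.

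### 1.1 Related Work

Christiansen, Rotenberg, Steiner and Vlieghe [6] showed that a random coloring with $O(\Delta/\log n+1/\epsilon)$ colors has defectiveness $O(\log n)$, where $\Delta$ is the maximum degree. Their lower bound, which is at most logarithmic, is the strongest published one we know. Xie et al. [21] add a resampling phase, and we borrow their idea of selecting vertices for recoloring by a noisy threshold. Neither paper gives sublinear defectiveness on all bipartite graphs with a constant palette. Table 2 compares the bounds. Dhulipala et al. [8] relate the palette to the arboricity (see Remark 3). Dharangutte et al. [7] study private constraint satisfaction, where the objective is a total over all constraints rather than a maximum over vertices.

**Table 2: Earlier bounds and those of this paper, for constant $\epsilon$**

| Source | Graphs | Palette | Defectiveness |
|---|---|---|---|
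| [6]; [21], Algorithm 2 | all | $O(1+\Delta/\log n)$ | $O(\log n)$ |
| [21], Algorithm 1 | $d$-inductive | $O(1+\Delta/\log n)$ | $O(\log n+d)$ |
| [6] | maximum degree $\Delta$ | $C<n$ | $\Omega(\min\{\Delta,\ \log n/\log(C\Delta)\})$ |
| This paper | $r$-colorable | fixed $C$ | $\Omega(n^{1/\tau})$ and $O(n^{1/\tau}\log n)$ |
| This paper | bipartite | fixed $C$ | $\Theta(n^{1/\tau})$ |

Several of our tools come from elsewhere. Graph containers are due to Kleitman and Winston [13] and Sapozhenko [18], and Lemma 3.2 is a noise-tolerant form of their greedy argument. Describing a coloring by a few vertices from each class also appears in colorability testing [1, 4]. Lemma 2.3 is the exponential mechanism [16] with a private base measure, in the spirit of private selection from private candidates [15]. The bipartite algorithm uses one Swendsen–Wang step [20], analyzed by the sampling argument of Karger, Klein and Tarjan [11]. The lower bound uses Mycielski's construction [17], a result of Stahl [19], and the resampling argument by which privacy implies generalization [3].

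## 2 Preliminaries

### 2.1 Privacy and Probability Tools

Graphs are simple and have a public vertex set $V$ of size $n$. Two graphs are *neighboring* if they differ in one edge.

**Definition 2.1.** A mechanism $M$ is *$(\epsilon,\delta)$-DP on a class $\mathcal G$* if $\Pr[M(G)\in S]\le e^\epsilon\Pr[M(G')\in S]+\delta$ for all neighboring $G,G'\in\mathcal G$ and all events $S$. We omit $\delta$ when it is zero, and omit $\mathcal G$ when it is the class of all graphs.

**Lemma 2.2 (Laplace mechanism and composition; see [9]).** If one edge changes a vector by at most $a$ in $\ell_1$ norm, then adding independent $\operatorname{Lap}(a/\eta)$ noise to its coordinates is $\eta$-DP. The noise satisfies $\Pr[|\operatorname{Lap}(\lambda)|>x]=e^{-x/\lambda}$. Privacy parameters add under adaptive composition and are preserved by post-processing.

**Lemma 2.3 (Exponential mechanism with a private base measure).** Let $\mu_H$ be the output law, on input $H$, of a $2\eta$-DP mechanism with finite range. Let $X_H(c)\ge0$ be a score with $0\le X_{H+e}(c)-X_H(c)\le2$ for every added edge $e$. Then drawing $c$ with probability proportional to $\mu_H(c)e^{-\eta X_H(c)/2}$ is $5\eta$-DP, and

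$$\Pr[X_H(c)>x]\le \frac{e^{-\eta x/2}}{\mu_H(X_H=0)}.$$

*Proof.* Adding an edge multiplies each weight by a factor in $[e^{-3\eta},e^{2\eta}]$. The same holds for the sum of the weights, so each probability changes by a factor in $[e^{-5\eta},e^{5\eta}]$. The outputs with $X_H>x$ have total weight at most $e^{-\eta x/2}$, and the sum of all weights is at least $\mu_H(X_H=0)$. ∎

**Lemma 2.4 (Extension; [5, Proposition 2.1]).** Let $\mathcal G$ be closed under edge deletion, and let $M$ be $\epsilon$-DP on $\mathcal G$. Then some mechanism is $2\epsilon$-DP on all graphs and has the same output law as $M$ on every $G\in\mathcal G$.

The result in [5] assumes that probabilities on any $G,G'\in\mathcal G$ differ by a factor of at most $e^{\epsilon|E(G)\triangle E(G')|}$. Here this follows by passing through $G\cap G'$ one edge at a time.

We also use the Chernoff bound $\Pr[Y<a/2]\le e^{-a/8}$ for a binomial variable $Y$ with $\mathbb E Y\ge a$.

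### 2.2 Defective Coloring

**Definition 2.5.** For a coloring $c$ of $G$, let $\operatorname{def}_G(v,c)$ be the number of neighbors of $v$ with color $c(v)$. The *defectiveness* of $c$ is $\operatorname{def}_G(c)=\max_v\operatorname{def}_G(v,c)$.

**Definition 2.6.** Let $k^*(n,r,C,\epsilon)$ be the infimum of $\max_G\mathbb E[\operatorname{def}_G(M(G))]$ over $\epsilon$-DP mechanisms $M$ with outputs in $[C]^V$. The maximum is over $r$-colorable graphs on $V$.

Defectiveness is always less than $n$. So a bound $k$ that holds with probability $1-1/n$ gives the bound $k+1$ in expectation.

### 2.3 Notation

**Table 3: Notation**

| Symbol | Meaning |
|---|---|
| $r$ | Upper bound on the chromatic number $\chi(G)$ |
| $C$ | Number of available colors |
| $q,j,b,\tau$ | As in (1) |
| $\deg_H(v,S)$ | Number of neighbors of $v$ in $S$, in the graph $H$ |
| $U$, $N$, $H$ | Vertices remaining in a round, $N=\lvert U\rvert$, and $H=G[U]$ |

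## 3 Private defective coloring

If $C\le r$ then $\tau=1$, and every coloring meets the claimed upper bound. If $C>n$, all vertices can receive distinct colors. In this section we therefore assume $r<C\le n$. We also assume $\epsilon\le1$, since a larger budget can only help. All Laplace variables are independent.

### 3.1 Container sampling algorithm

---

**Algorithm 1: Private coloring in rounds, $M_{Cont}$**

**Input:** Graph $G=(V,E)$, parameters $r,C,\epsilon$. **Output:** A coloring with at most $C$ colors.

1. $T\gets\lfloor\tau/2\rfloor$, $\ \eta\gets\epsilon/(6T)$, $\ L\gets\lceil 8r\ln n/\eta\rceil$, $\ D\gets3Ln^{1/\tau}$.
2. $U\gets V$.
3. For $t=1,\dots,T$, run Lines 4–7 with $H=G[U]$. Round $t$ is *long* if $t\le j$, and *short* otherwise.
4. In a long round, let $\mu_H$ be the output law of Algorithm 2. In a short round, let $\mu_H$ be uniform on $[r]^U$.
5. Draw $c$ with probability proportional to $\mu_H(c)e^{-\eta X_H(c)/2}$, where $X_H(c)=\sum_{v\in U}\max\{0,\operatorname{def}_H(v,c)-4D\}$.
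6. $U'\gets\{v\in U:\operatorname{def}_H(v,c)+\operatorname{Lap}(2/\eta)>6D\}$.
7. Give each $v\in U\setminus U'$ the final color $(t,c(v))$, and set $U\gets U'$.
8. After the last round, give all vertices still in $U$ one further color.

---

**Algorithm 2: Proposal from noisy containers**

**Input:** Graph $H$ on a set $U$ of $N$ vertices. **Output:** A coloring $c:U\to[q]$.

1. Choose $(S_1,\dots,S_r)$ uniformly among all tuples of disjoint subsets of $U$ with total size at most $s=\lfloor3rLN/D\rfloor$.
2. For $i\in[r]$, let $A_i\gets\{v\in U:\deg_H(v,S_i)+\operatorname{Lap}(2r/\eta)\le L\}$.
3. For $i\in[r]$, let $B_i\gets\{v\in A_i:\deg_H(v,A_i)+\operatorname{Lap}(2r/\eta)\le D+L\}$.
4. Give color $i$ to the vertices of $S_i$. For every other vertex, form the list $\Lambda(v)=\{i:v\in B_i\}$ and set

$$c(v)=\begin{cases}1&\text{if }\Lambda(v)=\emptyset,\\ i&\text{if }\Lambda(v)=\{i\},\\ r+\min\{\min\Lambda(v),\,q-r\}&\text{if }|\Lambda(v)|\ge2.\end{cases}$$

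---

Algorithm 2 guesses a small *fingerprint* $S_i$ of each class of a proper coloring. If the guess is right, the *container* $B_i$ holds the rest of the class and induces a graph of small maximum degree. A vertex in exactly one container then receives its true color. Vertices in several containers share the other $q-r$ colors, following Kneser's coloring of the 2-subsets of $[r]$ [14].

The guess is rarely right, and Line 5 of Algorithm 1 reweights toward good outcomes. The resulting error scales with the logarithm of the number of guesses. That logarithm is about $N/D$, rather than $N$, which is the source of the second factor of $D$.

A short round occurs only when $b>r$. Hence Algorithm 1 uses $jq+1$ colors if $b\le r$ and $jq+r+1$ colors otherwise, which is at most $C$ in both cases. Note also that $rT\le C$.

#### 3.1.1 Privacy Analysis

**Theorem 3.1.** Algorithm 1 is $\epsilon$-DP.

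*Proof.* Condition on all earlier rounds, so that $U$ is fixed. Neighboring inputs induce equal or neighboring graphs $H$.

Line 1 of Algorithm 2 ignores the edges. One edge changes at most $2r$ of the counts in Line 2, each by one. Once the sets $A_i$ are fixed, the same holds for Line 3. Thus Algorithm 2 is $2\eta$-DP, and so is the uniform distribution used in a short round.

For a fixed $c$, adding an edge raises at most two of the values $\operatorname{def}_H(v,c)$ by one and leaves the others unchanged. Therefore Line 5 of Algorithm 1 is $5\eta$-DP by Lemma 2.3, and Line 6 is $\eta$-DP. Composition gives $6\eta T=\epsilon$. ∎

#### 3.1.2 Utility Analysis

A classical container excludes a vertex as soon as it has one neighbor in the fingerprint. A private algorithm cannot detect a single neighbor, so we require more than $2L$. For $S\subseteq U$, let

$$W(S)=\{v\in U:\deg_H(v,S)\le2L\}.$$

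**Lemma 3.2.** Every independent set $I$ of $H$ has a subset $S$ with $|S|\le3LN/D$ such that $\deg_H(u,W(S))\le D$ for all $u\in I\setminus S$.

*Proof.* Start with $S=\emptyset$. While some $u\in I\setminus S$ violates the conclusion, add it to $S$. Each addition raises the potential

$$\sum_{v\in U}\min\{\deg_H(v,S),\,2L+1\}$$

by $\deg_H(u,W(S))>D$. The potential never exceeds $(2L+1)N\le3LN$. ∎

**Lemma 3.3.** If $H$ is $r$-colorable, then Algorithm 2 returns a coloring of defectiveness at most $4D$ with probability at least $\frac12n^{-2s}$.

*Proof.* Partition $U$ into independent sets $I_1,\dots,I_r$, and take $S_i\subseteq I_i$ from Lemma 3.2. Their total size is at most $s$. Line 1 has at most $(rN+1)^s\le n^{2s}$ choices, so it picks this tuple with probability at least $n^{-2s}$.

There are at most $2rN\le2n^2$ noise variables, and each exceeds $L$ in absolute value with probability at most $n^{-4}$. So with probability at least $1/2$, independently of Line 1, none does. Suppose both events occur.

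Vertices of $I_i$ have no neighbors in $S_i$, so Line 2 gives $I_i\subseteq A_i\subseteq W(S_i)$. Lemma 3.2 and Line 3 then give

$$I_i\setminus S_i\subseteq B_i,\qquad \deg_H(v,B_i)\le D+2L\le2D\quad\text{for all }v\in B_i.\tag{2}$$

By the inclusion in (2), the list of every $v\in I_i\setminus S_i$ contains $i$. Hence no list is empty, and every vertex of color $i\in[r]$ lies in $I_i$. These $r$ color classes are independent.

For a vertex $v$ with color greater than $r$, let $P(v)$ consist of the two smallest elements of $\Lambda(v)$. Suppose $u$ and $v$ both have color $r+a$.

- If $a<q-r$, then $P(u)$ and $P(v)$ both contain $a$.
- If $a=q-r$, then both are 2-subsets of $\{q-r,\dots,r\}$. This set has at most three elements, since $q-r=\max\{r-2,1\}$.

In either case $P(u)$ meets $P(v)$. So every neighbor of $v$ with the same color lies in $B_i$ for one of the two indices $i\in P(v)$. Both of these containers contain $v$, and (2) bounds the number of such neighbors by $4D$. ∎

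**Theorem 3.4.** If $G$ is $r$-colorable, then with probability at least $1-1/n$, Algorithm 1 returns a coloring of defectiveness at most

$$7D=O\!\left(\frac{C\log n}{\epsilon}\,n^{1/\tau}\right).$$

*Proof.* Fix a round with $N\ge1$, and condition on the earlier rounds. Each noise variable in Line 6 exceeds $D$ in absolute value with probability $e^{-\eta D/2}\le n^{-8}$. Suppose none does.

A vertex that leaves $U$ has $\operatorname{def}_H(v,c)\le7D$. This bound persists in the final coloring, because no other round uses its color. A vertex of $U'$ has $\operatorname{def}_H(v,c)>5D$, so it contributes more than $D$ to the score. Therefore

$$|U'|\le X_H(c)/D.\tag{3}$$

*Long round.* By Lemmas 2.3 and 3.3, except with probability $2n^{-4}$,

$$X_H(c)\le\frac2\eta(2s+4)\ln n\le\frac{sL}{2r}+\frac Lr\le\frac{3L^2N}{2D}+\frac L2 .$$

Since $D\ge3L$, inequality (3) gives $|U'|\le\frac32(L/D)^2N+\frac16$. If $U'$ is nonempty then $\frac16\le\frac16|U'|$. Hence in all cases

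$$|U'|\le\tfrac95(L/D)^2N\le n^{-2/\tau}N.$$

*Short round.* A proper $r$-coloring has score zero, so $\mu_H(X_H=0)\ge r^{-N}\ge n^{-N}$. By Lemma 2.3, except with probability $n^{-4}$,

$$X_H(c)\le\frac2\eta(N+4)\ln n\le LN.$$

Then (3) gives $|U'|\le n^{-1/\tau}N$.

Each round fails with probability at most $3n^{-4}$, so all rounds succeed with probability at least $1-1/n$. By (1), twice the number of long rounds plus the number of short rounds equals $\tau-1$. Thus at most $n\cdot n^{-(\tau-1)/\tau}=n^{1/\tau}\le D$ vertices receive the last color. Finally, $L=O(C\log n/\epsilon)$ because $rT\le C$. ∎

Algorithm 1 takes exponential time and loses a logarithmic factor. For bipartite graphs, connected components can take the place of containers.

### 3.2 Edge sampling algorithm

Here $r=2$ and $q=3$.

---

**Algorithm 3: Private coloring of bipartite graphs, $M_{Bip}$**

**Input:** Bipartite graph $G=(V,E)$, parameters $C,\epsilon$. **Output:** A coloring with at most $C$ colors.

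Set $T\gets\lfloor\tau/2\rfloor$, $\ \eta\gets\epsilon/(3T)$, $\ p\gets1-e^{-\eta/2}$ and $D\gets40(n^{1/\tau}+\ln n)/p$. Run Lines 2–8 of Algorithm 1, with Lines 4–5 replaced by the following steps.

1. Form $R\subseteq E(H)$ by keeping each edge independently with probability $1-e^{-\eta}$.
2. Let $c$ be a uniformly random proper 2-coloring of $(U,R)$.
3. In a long round, set $c(v)\gets3$ for every $v$ with $\deg_H(v,U)+\operatorname{Lap}(2/\eta)\le2D$.

---

Step 2 needs one fair coin per component of $(U,R)$. The running time is therefore $O(C(n+|E|))$, counting each random draw as one operation. The bipartition is not part of the input.

**Theorem 3.5.** Algorithm 3 is $\epsilon$-DP on the class of bipartite graphs.

*Proof.* Let $\nu_R$ be the uniform distribution on proper 2-colorings of $(U,R)$, and let $P_H=\mathbb E[\nu_R]$ be the law of $c$ after Step 2. Suppose $H+e$ is bipartite.

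Adding $e$ to $R$ lowers the number of components by at most one, so it keeps at least half of the proper 2-colorings. Thus $\nu_{R+e}\le2\nu_R$ pointwise. Since

$$P_{H+e}=e^{-\eta}P_H+(1-e^{-\eta})\,\mathbb E[\nu_{R+e}],$$

we obtain

$$e^{-\eta}P_H\le P_{H+e}\le(2-e^{-\eta})P_H\le e^\eta P_H.$$

So Steps 1–2 together are $\eta$-DP on bipartite graphs. Step 3 and Line 6 of Algorithm 1 each cost a further $\eta$, and $3\eta T=\epsilon$. ∎

**Theorem 3.6.** On every bipartite graph, Algorithm 3 has expected defectiveness $O\big(\frac C\epsilon(n^{1/\tau}+\log n)\big)$.

*Proof.* Fix a round and condition on the earlier ones. Write $R=R_1\cup R_2$, where $R_1$ and $R_2$ are independent samples of rate $p$. In a long round, let $K$ be the set of vertices of degree at least $D$ in $H$. In a short round, let $K=U$.

Let $Y$ count the edges of $H[K]$ that join different components of $(U,R)$. Let $\kappa$ count the components of $(U,R_1)$ that meet $K$. We claim that

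$$\mathbb E[Y\mid R_1]\le\kappa/p.\tag{4}$$

Start from the components of $(U,R_1)$ and scan the edges of $H[K]$. Whenever an edge joins two current components, reveal whether it is in $R_2$, and merge the components if it is. Every edge counted by $Y$ is revealed. Each reveal causes a merge with probability $p$, and there are at most $\kappa$ merges. This proves (4).

Call the round *good* if all its noise variables are at most $D$ in absolute value and, in a long round, every vertex of $K$ has at least $pD/2$ edges in $R_1$. Since $pD\ge40\ln n$ and $p\le\eta/2$, the round is good except with probability $3Nn^{-5}$. As $n\ge3$, the bad event contributes at most $3Nn^{-4}\le\frac13Nn^{-2}$ to $\mathbb E|U'|$.

In a good round, vertices of color 3 have degree at most $3D$ and leave $U$. Vertices of colors 1 and 2 lie in $K$. Because $H$ is bipartite, Step 2 properly colors every edge of $H$ whose ends are in the same component of $(U,R)$. So $Y$ counts all monochromatic edges of colors 1 and 2. Each vertex of $U'$ is incident to more than $5D$ of these, and hence $|U'|\le2Y/(5D)$.

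In a good long round, each component counted by $\kappa$ has at least $pD/2$ vertices, so $\kappa\le2N/(pD)$. Applying (4) to those $R_1$ that satisfy this bound gives

$$\mathbb E|U'|\le\frac{4N}{5(pD)^2}+\frac{N}{3n^2}\le n^{-2/\tau}N.$$

In a short round $\kappa\le N$, and so

$$\mathbb E|U'|\le\frac{2N}{5pD}+\frac{N}{3n^2}\le n^{-1/\tau}N.$$

The last color class thus has expected size at most $n^{1/\tau}$. With probability at least $1-1/n$, no noise variable exceeds $D$ in absolute value, and then every other class has defectiveness at most $7D$. The expected defectiveness is at most $7D+n^{1/\tau}+1$. The theorem follows since $p\ge\eta/4=\Omega(\epsilon/C)$. ∎

Run Algorithm 3 with budget $\epsilon/2$ and apply Lemma 2.4. This gives a mechanism that is $\epsilon$-DP on all graphs, though not necessarily efficient. Hence $k^*(n,2,C,\epsilon)=O(n^{1/\tau})$ for fixed $C$ and $\epsilon$.

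**Remark 1.** One should not expect an efficient version of Algorithm 1 for general $r$, even without privacy. Given an $r$-colorable graph on $n_0$ vertices, replace each vertex by $n_0^2$ copies. For large $n_0$, the defectiveness in Theorem 3.4 is less than $n_0^2/C$. Giving each original vertex the most frequent color among its copies then yields a proper $C$-coloring. Finding one is NP-hard already for $r=3$ and $C=4$ [12].

## 4 Lower bounds

In the example of Section 1, a private algorithm must treat each leaf as though it were adjacent to both hubs. The leaves, the two hubs and the two sides then behave like a 5-cycle, although the input is bipartite. We now make this reasoning general.

### 4.1 Setup

A *template* is a graph $F$, whose vertices are called *types*, with the following data:

- an ordered partition of the types into *groups*;
- a positive integer $m_g$ for each group $g$, and a positive integer *width* $w_x$ for each type $x$;
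- a label, *solid* or *hidden*, on each edge, where all edges inside a group are solid.

A template defines a random graph $G$. Group $g$ contributes $m_g$ disjoint vertex sets called *units*. Each unit contains $w_x$ vertices of every type $x\in g$. Let $V_x$ be the set of all vertices of type $x$.

Each edge $xy$ of $F$ has a *bundle* $E_{xy}$ of vertex pairs between $V_x$ and $V_y$. If $x$ and $y$ are in different groups, the bundle contains all such pairs. If they are in the same group, it contains the pairs that lie in a common unit. The edges of $G$ are as follows.

1. $G$ contains the whole bundle of every solid edge.
2. Suppose group $g$ has a hidden edge to an earlier group. Then each unit of $g$ independently adds one edge, its *link*. The unit picks uniformly one of the hidden edges $xy$ with $x\in g$ and $y$ in an earlier group. It then joins a uniform one of its own vertices of type $x$ to a uniform vertex of $V_y$.

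Links of different units are distinct, and none lies in a solid bundle. Isolated vertices may be added to bring the number of vertices up to $n$.

**Definition 4.1.** A template is *$D$-heavy* if

- $|E_{xy}|\ge D\min\{|V_x|,|V_y|\}$ for every solid edge $xy$, and
- $m_g\ge D|V_y|$ for every hidden edge $xy$ with $x\in g$ and $y$ in an earlier group.

**Lemma 4.2.** Let $F$ be a $D$-heavy template with $h$ edges and $\chi(F)>C$. Let $\mathcal G$ be closed under edge deletion and contain every outcome of $G$. Suppose $M$ uses $C$ colors and is $(\epsilon,\delta)$-DP on $\mathcal G$, with $\delta\le e^{-2\epsilon}/(4h^2)$. Then

$$\mathbb E[\operatorname{def}_G(M(G))]\ge\frac{e^{-2\epsilon}D}{2h^2}.$$

*Proof.* For a $C$-coloring $c$, let $\pi_{xy}(c)$ be the fraction of pairs in $E_{xy}$ that are monochromatic. Independently pick a uniform unit from each group, and a uniform vertex $z_x$ of each type $x$ from the chosen units. For every edge $xy$ of $F$, the pair $z_xz_y$ is uniform in $E_{xy}$. The map $x\mapsto c(z_x)$ is never a proper coloring of $F$, so $\sum_{xy}\pi_{xy}(c)\ge1$. We may therefore fix an edge $xy$ with

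$$\mathbb E[\pi_{xy}(M(G))]\ge1/h.$$

Suppose $xy$ is solid. Every monochromatic edge of $E_{xy}$ has an end in the smaller of $V_x$ and $V_y$. Averaging over that set gives $\operatorname{def}_G(c)\ge D\pi_{xy}(c)$, which is enough.

Suppose $xy$ is hidden, with $x$ in the later group $g$. Call a pair *bad for $c$* if it lies in $E_{xy}$ and is monochromatic under $c$. Let $e_i$ be the link of the $i$-th unit of $g$. Let $e_i'$ be an independent copy of it, and let $G^i=G-e_i+e_i'$.

The pairs $(G,e_i)$ and $(G^i,e'_i)$ have the same law. Both $G$ and $G^i$ are neighbors of $G-e_i\in\mathcal G$. Conditioning on $(G,e_i')$ and applying privacy twice gives

$$
\begin{aligned}
\Pr[e_i\text{ is bad for }M(G)]&=\Pr[e'_i\text{ is bad for }M(G^i)]\\
&\ge e^{-2\epsilon}\Pr[e'_i\text{ is bad for }M(G)]-2\delta .
\end{aligned}
$$

The link $e_i'$ is independent of $M(G)$, and it selects $xy$ with probability at least $1/h$. For a uniform index $i$, and given that it selects $xy$, it is uniform in $E_{xy}$. Summing over $i$, the expected number of links of $G$ that are bad for $M(G)$ is at least

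$$m_g\left(\frac{e^{-2\epsilon}}{h^2}-2\delta\right)\ge\frac{e^{-2\epsilon}m_g}{2h^2}.$$

Each of these links has an end in $V_y$, and $|V_y|\le m_g/D$. Averaging over $V_y$ finishes the proof. ∎

### 4.2 $r$-colorable graphs

We need templates of large chromatic number whose random graphs are always $r$-colorable. Fix an integer $D\ge1$.

**Gadgets.** Let $P\subseteq[r]$ with $|P|\ge2$, and let $t\ge1$. The gadget $Q(P,t)$ has two groups.

- The first group has $D^{t-1}$ units, called *cores*. For each $i\in P$ it has a type $a_i$ of width $D$ and a type $u_i$ of width 1.
- The second group has $D^t$ units, called *leaves*, and a single type $\ell$ of width 1.

The edges $a_ia_{i'}$ and $a_iu_{i'}$, for $i\ne i'$, are solid. The edges $\ell u_i$ are hidden.

As a graph on types, the gadget is the Mycielskian of $K_{|P|}$ [17]. It needs at least $|P|+1$ colors: with only $|P|$, the types $a_i$ use them all, each $u_i$ must copy $a_i$, and no color is left for $\ell$.

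**Layers.** For $t\ge2$, define the layer $J_t$ as follows. If $r\in\{2,3\}$, let $J_t=Q([r],t)$. If $r\ge4$, take one gadget $Q(P,t)$ for every 2-subset $P$ of $[r]$, in any order. Whenever $P\cap P'=\emptyset$, join every type of $Q(P,t)$ to every type of $Q(P',t)$ by a solid edge.

**Templates.** Let $F_0$ have one type of width 1 and one unit. Let $F_1=Q([r],1)$. For $t\ge2$, let $F_t$ consist of the groups of $F_{t-2}$ followed by those of $J_t$. Keep the edges of both, and add a hidden edge between every type of $F_{t-2}$ and every type of $J_t$.

To bound $\chi(J_t)$ we use Stahl's lower bound on the 3-fold chromatic number of the Kneser graph of 2-subsets [19]. We include a short proof.

**Lemma 4.3 (Stahl).** Let $r\ge4$. Suppose $m$ intersecting families of 2-subsets of $[r]$ cover every 2-subset at least three times. Then $m\ge2r-2$.

*Proof.* For $r=4$, no family contains both $\{1,2\}$ and $\{3,4\}$, so $m\ge6$.

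For $r\ge5$, enlarge each family to a full star or a triangle. If two families are stars with the same center, delete both, and delete that point from the ground set. Induction gives $m-2\ge2r-4$.

Otherwise there are $a\le r$ stars. Counting incidences,

$$3\binom r2\le a(r-1)+3(m-a)\le3m+r(r-4).$$

Hence $m\ge(r^2+5r)/6=2r-2+(r-3)(r-4)/6\ge 2r-2$. ∎

**Lemma 4.4.** The templates $F_t$ have the following properties.

1. $F_t$ is $D$-heavy, and $|V_x|\le D^t$ for every type $x$.
2. Every outcome of the random graph of $F_t$ is $r$-colorable.
3. $\chi(F_{2i})\ge iq+1$ and $\chi(F_{2i+1})\ge iq+r+1$ for all $i\ge0$.

*Proof.* (1) The size bound is immediate. For heaviness we check the four kinds of edges, using induction on $t$.

- A solid edge inside a gadget has an end of width $D$.
- A solid edge between gadgets of $J_t$ has a complete bundle, and both of its sides have size at least $D^{t-1}\ge D$.
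- For a hidden edge $\ell u_i$, there are $D^t=D|V_{u_i}|$ leaves.
- For a hidden edge from $J_t$ to a type $y$ of $F_{t-2}$, the later group has at least $D^{t-1}\ge D|V_y|$ units.

(2) Color the groups in order, using only colors from $P$ on a gadget $Q(P,\cdot)$. The vertex of $F_0$, if present, gets any color.

In each core, choose a permutation $\sigma$ of $P$, and give color $\sigma(i)$ to the vertices of types $a_i$ and $u_i$. This properly colors the edges inside the core. The core has at most one link of its own, and the other end of that link is already colored. Since $|P|\ge2$, we can choose $\sigma$ so that the link is properly colored.

In the same way, give each leaf a color in $P$ that differs from the color at the other end of its link. Solid edges between gadgets are properly colored because their sets $P$ are disjoint.

(3) For $r\in\{2,3\}$ we have $\chi(J_t)\ge r+1=q$. For $r\ge4$, take a proper coloring of $J_t$. For each color, the sets $P$ whose gadget uses that color form an intersecting family. Every gadget uses at least three colors, so Lemma 4.3 gives $\chi(J_t)\ge2r-2=q$.

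As a graph, $F_t$ is the complete join of $F_{t-2}$ and $J_t$. Hence $\chi(F_t)\ge\chi(F_{t-2})+q$. The base cases are $\chi(F_0)=1$ and $\chi(F_1)\ge r+1$. ∎

**Theorem 4.5.** Let $r\ge2$, $C\ge1$, $f=3r^2\tau$, $n\ge f$ and $\delta\le e^{-2\epsilon}/f^4$. Suppose $M$ uses $C$ colors and is $(\epsilon,\delta)$-DP on the $r$-colorable graphs with $n$ vertices. Then on some such graph $G$,

$$\mathbb E[\operatorname{def}_G(M(G))]\ge\frac{e^{-2\epsilon}}{f^5}\,n^{1/\tau}.$$

*Proof.* We use the template $F_\tau$. If $b\le r$, Lemma 4.4 gives $\chi(F_\tau)\ge jq+r+1>C$. If $b>r$, it gives $\chi(F_\tau)\ge(j+1)q+1>C$.

Each of $F_0$, $F_1$ and $J_t$ has at most $3r^2$ types. So $F_\tau$ has at most $f$ types and $h\le f^2/2$ edges. Take

$$D=\lfloor(n/f)^{1/\tau}\rfloor\ge\frac{n^{1/\tau}}{2f}.$$

The random graph has at most $fD^\tau\le n$ vertices before padding, and it is always $r$-colorable. By Lemma 4.2, the expected defectiveness is at least $2e^{-2\epsilon}D/f^4\ge e^{-2\epsilon}n^{1/\tau}/f^5$. Some outcome $G$ attains this average. ∎

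**Remark 2.** The constants in Theorems 3.4 and 4.5 are polynomial in $r$ and $C$, so the results also apply to growing palettes. Fix $r$ and $\epsilon$, and let $(\log n)^{\omega(1)}\le k\le n^{o(1)}$. For $C=O(\log n)$, both bounds equal $n^{1/\tau}$ up to a factor $k^{o(1)}$, and $\tau=2C/q+O(1)$. The smallest palette that permits expected defectiveness $k$ therefore has size

$$(1+o(1))\,\max\{r-1,\ 3/2\}\,\frac{\log n}{\log k}.$$

### 4.3 $d$-inductive graphs

For comparison, we apply the same tools to the class considered in [21]. A graph is *$d$-inductive* if its vertices can be ordered so that each has at most $d$ earlier neighbors. Here every extra color improves the exponent. The upper bound below is a noisy form of the degree peeling in [2], and the hard instances are reminiscent of those for online coloring [10].

**Theorem 4.6.** For fixed $d\ge1$, $C\ge1$ and $\epsilon>0$, the optimal expected defectiveness of an $\epsilon$-DP $C$-coloring of $d$-inductive graphs is $\Theta(n^{1/C})$. The lower bound holds on forests.

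*Proof.* For the upper bound, put $\eta=\epsilon/C$ and $D=dn^{1/C}+8\ln n/\eta$. Run Lines 2–8 of Algorithm 1 with $C-1$ rounds, taking $c$ to be constant in each round. This is $\epsilon$-DP.

For $n\ge C$, with probability at least $1-1/n$ no noise variable exceeds $D$ in absolute value. Then each vertex that leaves $U$ has at most $7D$ neighbors of its color, and each vertex of $U'$ has degree more than $5D$ in $H$. Since $H$ has at most $dN$ edges, $|U'|\le n^{-1/C}N$. So at most $n^{1/C}$ vertices receive the last color.

For the lower bound, let $F$ be the complete graph on types $0,\dots,C$, with every edge hidden. Type $i$ has width 1 and forms the $i$-th group, which has $D^i$ units, where now $D=\lfloor(n/(C+1))^{1/C}\rfloor$. This template is $D$-heavy. In its random graph every vertex has at most one earlier neighbor, so the graph is a forest. Lemma 4.2 gives the bound $\Omega(n^{1/C})$. ∎

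**Remark 3.** Table 1 of [21] attributes to [8] defectiveness $O(\log n/\epsilon)$ with $O(1+\alpha\epsilon/\log n)$ colors on graphs of arboricity $\alpha$. For forests, this would be logarithmic defectiveness with a constant palette. Theorem 4.6 shows that the bound as tabulated cannot hold for $\alpha=1$ when, as in Definition 2.5, all neighbors of a vertex are counted.

## 5 Conclusion

For every fixed $r$, $C$ and $\epsilon$, we have shown that

$$\Omega(n^{1/\tau})\le k^*(n,r,C,\epsilon)\le O(n^{1/\tau}\log n),$$

with $\tau$ given by (1), and that $k^*=\Theta(n^{1/\tau})$ for bipartite graphs. For $r\ge4$, the period $2r-2$ comes from the Kneser graph of 2-subsets of $[r]$ on both sides. In the algorithm it is $r$ plus the chromatic number of that graph, and in the lower bound it is the 3-fold chromatic number.

Three questions remain open: whether the logarithmic factor is needed for $r\ge3$, what the optimal dependence on $\epsilon$ is, and whether the bipartite bound can be attained in linear time with privacy on all graphs.

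## References

[1] N. Alon and M. Krivelevich. Testing $k$-colorability. *SIAM J. Discrete Math.* 15, 2002.

[2] L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing* 22, 2010.

[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

[4] E. Blais and C. Seth. Testing graph properties with the container method. *FOCS*, 2023. arXiv:2308.03289.

[5] C. Borgs, J. Chayes, A. Smith and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[6] A. B. G. Christiansen, E. Rotenberg, T. A. Steiner and J. Vlieghe. Private graph colouring with limited defectiveness. arXiv:2404.18692, 2024.

[7] P. Dharangutte, J. Liu, P. Manurangsi, A. Rafiey, P. Vajanopath and Z. Zou. The price of privacy for approximating Max-CSP. arXiv:2602.09273, 2026.

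[8] L. Dhulipala, M. Henzinger, G. Z. Li, Q. C. Liu, A. R. Sricharan and L. Zhu. Near-optimal differentially private graph algorithms via the multidimensional AboveThreshold mechanism. *ESA*, LIPIcs 351, Article 91, 2025.

[9] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 2014.

[10] S. Irani. Coloring inductive graphs on-line. *Algorithmica* 11, 1994.

[11] D. R. Karger, P. N. Klein and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42, 1995.

[12] S. Khanna, N. Linial and S. Safra. On the hardness of approximating the chromatic number. *Combinatorica* 20, 2000.

[13] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[14] M. Kneser. Aufgabe 360. *Jahresber. Deutsch. Math.-Verein.* 58, 1955.

[15] J. Liu and K. Talwar. Private selection from private candidates. *STOC*, 2019.

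[16] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[17] J. Mycielski. Sur le coloriage des graphes. *Colloq. Math.* 3, 1955.

[18] A. A. Sapozhenko. On the number of independent sets in extenders. *Diskret. Mat.* 13, 2001.

[19] S. Stahl. $n$-tuple colorings and associated graphs. *J. Combin. Theory Ser. B* 20, 1976.

[20] R. H. Swendsen and J.-S. Wang. Nonuniversal critical dynamics in Monte Carlo simulations. *Phys. Rev. Lett.* 58, 1987.

[21] M. Xie, J. Wu, D. Nguyen and A. Srinivasan. Differentially private graph coloring. arXiv:2602.13460, 2026.
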